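# Lower bounds for algorithms that avoid least squares or inertia in the split feasibility problem with multiple output sets

Claude

*Autonomous unpublished manuscript*

## Abstract

For a consistent split feasibility problem with multiple output sets in Hilbert spaces, an inertial least squares method has residual $O(1/n)$. We prove that two families of methods with exact projections cannot reach this rate in the worst case.

The first family replaces least squares by the Fermat–Torricelli sum of distances. For every nonincreasing square-summable sequence $(\varepsilon_n)$, we construct one problem with two output sets on which every method moving in the span of the Fermat–Torricelli subgradients has residual at least $\varepsilon_n$ for all $n$. This holds whatever the step sizes and inertial parameters, and square summability is necessary.

The second family keeps least squares but uses no inertia, anchoring or trial points. For every deterministic rule that computes nonnegative step sizes from the operator and the past iterates and projections, we construct a problem with one output set on which the residual is at least $c\,n^{-0.97}$ for all $n\ge1$.

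**Keywords:** Split feasibility problem with multiple output sets; Generalized Fermat–Torricelli problem; Self-adaptive step size; Inertia; Lower complexity bound

## 1 Introduction

Let $H,H_1,\dots,H_p$ be real Hilbert spaces, let $T_j:H\to H_j$ be bounded linear operators, and let $C\subset H$ and $Q_j\subset H_j$ be nonempty, closed and convex. The split feasibility problem with multiple output sets (SFPMOS) [17] asks for a point of

$$\Omega:=\{x\in C:\ T_jx\in Q_j,\ j=1,\dots,p\}.\tag{1}$$

The case $p=1$ is the problem of Censor and Elfving [6]. We assume throughout that $\Omega\ne\emptyset$. Put $d_j(x):=\operatorname{dist}(T_jx,Q_j)$ and fix weights $\beta_j>0$. Two functions measure infeasibility:

(a) the least squares function $G:=\frac12\sum_j\beta_jd_j^2$, with gradient

$$\nabla G(x)=\sum_j\beta_jT_j^*(I-P_{Q_j})T_jx;$$

(b) the Fermat–Torricelli function $F:=\sum_j\beta_jd_j$, which we call the residual, with subgradient

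$$g(x):=\sum_{j:\,d_j(x)>0}\beta_jT_j^*\frac{(I-P_{Q_j})T_jx}{d_j(x)}.\tag{2}$$

The CQ algorithm [4] and its self-adaptive version [9] move along $-\nabla G$. In 2023, Reich and Tuyen [18, 19] treated (1) as a generalized Fermat–Torricelli problem (see also [12]) and moved along $-g$ instead, with step sizes of Polyak's type [16].

In 2024, Gebregiorgis, Kumam and Sitthithakerngkiet [7] added inertia, a viscosity term, relaxed projections and a demicontractive mapping to this approach, and proved strong convergence. When the mapping is the identity, $C=H$ and the projections are exact, their iteration takes the form

$$y_n=t_n+\theta_n(t_n-t_{n-1}),\qquad t_{n+1}=\sigma_n\nu(t_n)+(1-\sigma_n)y_n-\tau_ng(y_n),\tag{3}$$

where $\nu$ is a contraction. They name speed and the avoidance of least squares among their aims, but prove no rate.

The benchmark is Nesterov's inertial method [3, 14] applied to $G$. It gives $F(x_n)=O(1/n)$, an order that is optimal already for linear equations [13, 15]. Two questions arise. Can some choice of inertia and step sizes make the direction (2) equally fast? And can a self-adaptive step size replace inertia?

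The known lower bounds do not answer the first question. The bound $n^{-1/2}$ for Lipschitz convex functions [13, 15] uses a maximum of many affine functions. Each $d_j$ is much more regular, since its square is smooth. Indeed, for $p=1$ the vector $g(x)$ is parallel to $\nabla G(x)$, so the rate $O(1/n)$ is attainable. The bounds of Woodworth and Srebro [20] for sums of convex functions give access to each term separately, and have order $1/n$ for a fixed number of Lipschitz terms.

On the second question, step sizes alone do give some acceleration. Chebyshev steps are optimal for linear equations [21], and the silver steps of Altschuler and Parrilo [1] give residual $O(n^{-0.635})$ for $C=H$ and $n=2^k-1$; see also [22]. For schedules fixed in advance, Ma and Chen [10] and later preprints obtained lower bounds above the inertial rate. As we recall them, their hard functions are tuned to the whole schedule, and some use chains of one-sided terms, as we do. We know of no such bound for rules that react to the iterates.

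We answer both questions in the negative. Our contributions are the following.

- With two output sets, every nonincreasing square-summable sequence is a lower bound, on a single problem, for all methods that move in the span of the directions (2). Every such common lower bound is square summable (Theorem 6). The optimal worst-case order is therefore $n^{-1/2}$, and plain Polyak steps attain it.
- Without the span restriction, the same lower bound holds for each deterministic method that sees only the distances $d_j$ and the vector (2) (Theorem 7).
- No deterministic self-adaptive rule for nonnegative step sizes gives the plain CQ iteration a worst-case residual better than $c\,n^{-0.97}$ (Theorem 10). In particular, no such rule gives gradient descent the optimal rate for smooth convex minimization (Corollary 11).

The hard problems have $C=H$, and their output sets are closed and convex but not strongly convex. The bounds also apply to the problem class with an added fixed point constraint, since the identity is demicontractive. We do not analyse relaxed projections.

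Section 2 collects definitions and known facts. The lower bounds are proved in Sect. 3 and evaluated in Sect. 4. Section 5 concludes.

## 2 Preliminaries

From now on $C=H$. We write $e_1,e_2,\dots$ for the standard basis of $\ell^2$, and put $E_n:=\operatorname{span}\{e_1,\dots,e_n\}$ and $E_0:=\{0\}$.

**Definition 1** A sequence $(x_n)_{n\ge0}$ is a *span sequence* if

$$x_n\in x_0+\operatorname{span}\{g(x_0),\dots,g(x_{n-1})\}\quad\text{for all }n\ge1.$$

The coefficients are arbitrary. They may be random, or chosen with full knowledge of the problem. For example, let $t_0=t_1=x_0$ and $\nu(x)=x_0+\mu(x-x_0)$ in (3). Then $y_1,y_2,\dots$ is a span sequence for all values of the parameters.

**Definition 2** An *oracle method* chooses $x_0\in H$, and then chooses each $x_n\in H$ as a deterministic function of the answers $(d_1(x_k),\dots,d_p(x_k),g(x_k))$, $k<n$.

**Definition 3** Let $p=1$, $T=T_1$ and $Q=Q_1$. A *self-adaptive rule* is a deterministic procedure that computes $\tau_k\ge0$ from $k$, the operator $T$, the points $x_0,\dots,x_k$ and the projections $P_QTx_0,\dots,P_QTx_k$.

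**Lemma 1** (see [2]) *Let $Q$ be a nonempty closed convex subset of a real Hilbert space.*

(i) *The function $\operatorname{dist}(\cdot,Q)$ is convex. At each $y\notin Q$ it is differentiable, with gradient $(y-P_Qy)/\|y-P_Qy\|$.*

(ii) *If $Q$ is the polar of a closed convex cone $Y$, then $\operatorname{dist}(\eta,Q)=\max\{\langle y,\eta\rangle:y\in Y,\ \|y\|\le1\}$.*

**Lemma 2** (Hardy's inequality [8]) *If $(\varepsilon_n)_{n\ge0}$ is nonnegative, then*

$$\sum_{n\ge0}\Big(\frac{\varepsilon_0+\dots+\varepsilon_n}{n+1}\Big)^2\le4\sum_{n\ge0}\varepsilon_n^2 .$$

**Lemma 3** (see [3, Theorem 4.4]) *Let $\Lambda:=\sum_j\beta_j\|T_j\|^2>0$. After $n\ge1$ evaluations of $\nabla G$, Nesterov's inertial method with step size $1/\Lambda$ gives a point $x_n$ with $G(x_n)\le2\Lambda\operatorname{dist}(x_0,\Omega)^2/(n+1)^2$.*

By the Cauchy–Schwarz inequality, this point satisfies

$$F(x_n)\le\frac{2\,(\Lambda\sum_j\beta_j)^{1/2}\operatorname{dist}(x_0,\Omega)}{n+1}.\tag{4}$$

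## 3 Main results

### 3.1 Methods that avoid least squares

We first recall Polyak's estimate [16], which Theorem 6 will show to be the best possible.

**Proposition 1** *Let $L:=\sum_j\beta_j\|T_j\|$. Put $x_{n+1}=x_n-F(x_n)g(x_n)/\|g(x_n)\|^2$ if $F(x_n)>0$, and $x_{n+1}=x_n$ otherwise. Then*

$$\sum_{n\ge0}F(x_n)^2\le L^2\operatorname{dist}(x_0,\Omega)^2 .$$

*Proof* Let $x^*\in\Omega$ and $F(x_n)>0$. Convexity gives $\langle g(x_n),x_n-x^*\rangle\ge F(x_n)$, so $0<\|g(x_n)\|\le L$. Expanding the square, we get

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-F(x_n)^2/L^2 .$$

Summation over $n$ proves the claim. □

For the lower bound we build a function whose gradient reveals one new coordinate at a time, a device of Nemirovsky and Yudin [13] called a zero-chain in [5]. The difficulty is to obtain it from only two distance functions.

In our construction, the second output pulls towards the solution in every unexplored coordinate. The first output is always violated, possibly by very little, and it cancels this pull exactly. The next lemma supplies distance functions whose gradients can be controlled in this way.

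**Lemma 4** *Let $\mathcal K$ be a closed convex cone in a real Hilbert space $Z$, and let $\|z_0\|\le1/9$. Put*

$$K:=\{z\in\mathcal K:\|z-z_0\|\le1\},\qquad h(\xi):=\max_{z\in K}\langle z,\xi\rangle .$$

(i) *If $h(\xi)>0$, then every maximizer satisfies $\|z-z_0\|=1$.*

(ii) *There is a closed convex cone $D\subset Z\oplus\mathbb R$ such that $\operatorname{dist}((\xi,0),D)=h(\xi)/2$ for all $\xi\in Z$.*

*Proof* The set $K$ is convex and weakly compact, and it contains $0$. A maximizer with $\|z-z_0\|<1$ could be multiplied by a number slightly larger than $1$ without leaving $K$. This proves (i).

For $z\in K$ we have $\|z\|\le10/9$, so

$$y(z):=\Big(z/2,\ \sqrt{1-\|z\|^2/4}\Big)$$

is a unit vector. The function $t\mapsto\sqrt{1-t^2}$ is $1$-Lipschitz on $[0,5/9]$. Hence

$$\|y(z)-y(z')\|^2\le\tfrac12\|z-z'\|^2\qquad(z,z'\in K).\tag{5}$$

Take finitely many $z_i\in K$ and weights $\theta_i\ge0$ with sum $1$. Put

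$$\bar z:=\sum_i\theta_iz_i,\qquad\bar y:=\sum_i\theta_iy(z_i),\qquad V:=\tfrac12\sum_{i,k}\theta_i\theta_k\|z_i-z_k\|^2 .$$

The variance identity and (5) give

$$\|\bar z-z_0\|^2\le1-V,\qquad\|\bar y\|^2\ge1-V/2 .$$

In particular, $0\le V\le1$. Let $\mu:=1/\|\bar y\|$. Since $V\mapsto(1-V/2)^{-1/2}$ is convex, we have $1\le\mu\le1+(\sqrt2-1)V$. Therefore

$$\|\mu\bar z-z_0\|\le\sqrt{1-V}+\tfrac{10}9(\mu-1)\le1-\tfrac V2+\tfrac{10}9(\sqrt2-1)V\le1 .$$

Thus $\mu\bar z\in K$, and so the $Z$-component of $\bar y/\|\bar y\|$ lies in $\frac12K$.

Let $Y$ be the closed convex cone generated by $y(K)$. Since $\frac12K$ is closed, convex and contains $0$, the $Z$-component of every $y\in Y$ with $\|y\|\le1$ lies in $\frac12K$. Conversely, each point $z/2$ of $\frac12K$ is the $Z$-component of $y(z)$. Let $D$ be the polar of $Y$. Lemma 1(ii) now gives (ii). □

Let $(r_n)_{n\ge0}\in\ell^2$ be positive and nonincreasing, with $(n+1)r_n$ nondecreasing. For $j\ge1$, define

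$$x_j^*:=r_{j-1},\qquad a_j:=1-\frac{r_j}{r_{j-1}},\qquad\delta_j:=3^{-j}r_0 .$$

Then $0\le a_j\le1/(j+1)$, so $\|a\|<1$. Telescoping, and using $r_{k-1}\ge r_0/k$ and $3^k\ge2k$, we also get

$$\sum_{j>n}a_jx_j^*=r_n\quad(n\ge0),\qquad\delta_k\le\tfrac12r_{k-1}\quad(k\ge1).\tag{6}$$

In $Z_1:=\mathbb R\oplus\ell^2\oplus\ell^2$ and $Z_2:=\mathbb R\oplus\mathbb R\oplus\ell^2$, consider the closed convex cones

$$\mathcal K_1:=\Big\{(W,w,v):\ w\ge0,\ \ \sum_kw_k\le W,\ \ 0\le v_j\le\frac{a_j}2\sum_{k<j}w_k\ \text{ for all }j\Big\},$$

$$\mathcal K_2:=\Big\{(W,\gamma,v):\ r_0\gamma\le\sum_jx_j^*\min\{v_j,\ Wa_j/9\}\Big\}.$$

Let $K_i$ be the intersection of $\mathcal K_i$ with the closed unit ball of $Z_i$ centred at $z_0:=(0,0,a/9)$. For $x\in\ell^2$, put

$$\varphi_1(x):=\max_{(W,w,v)\in K_1}\big(\langle w,\delta-x\rangle+\langle v,x\rangle\big),\qquad\varphi_2(x):=\max_{(W,\gamma,v)\in K_2}\big(r_0\gamma-\langle v,x\rangle\big).\tag{7}$$

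**Lemma 5** *We have $\varphi_1(x^*)=\varphi_2(x^*)=0$. Moreover, the following hold for every $n\ge0$ and $x\in E_n$.*

(i) *$\varphi_1(x)>0$ and $\varphi_2(x)\ge r_n/10$.*

(ii) *Every maximizer for $\varphi_1(x)$ has $w_j=0$ and $v_j=a_j/9$ for all $j\ge n+2$.*

(iii) *Every maximizer for $\varphi_2(x)$ has $v_j=a_j/9$ for all $j\ge n+1$.*

*Proof* Both functions are nonnegative because $0\in K_i$. For $(W,w,v)\in K_1$, (6) gives

$$\langle v,x^*\rangle\le\tfrac12\sum_kw_kr_k\le\tfrac12\sum_kw_kr_{k-1}\le\langle w,x^*-\delta\rangle .$$

For $(W,\gamma,v)\in K_2$, we have $r_0\gamma\le\langle v,x^*\rangle$. Hence both functions vanish at $x^*$.

(i) The point $(\frac12,\frac12e_{n+1},0)$ belongs to $K_1$ and gives the value $\delta_{n+1}/2>0$.

For $\varphi_2$, take $W=9/10$ and $\gamma=r_n/(10r_0)$, with $v_j=0$ for $j\le n$ and $v_j=a_j/10$ for $j>n$. By (6), this point lies in $\mathcal K_2$. Its squared distance to $z_0$ is at most $0.81+0.01+1/81<1$. It gives the value $r_n/10$.

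By (i) and Lemma 4(i), all maximizers considered below are at distance exactly $1$ from $z_0$.

(ii) Let $(W,w,v)$ be a maximizer. Then $W=\sum_kw_k$, since otherwise lowering $W$ would give a maximizer closer to $z_0$. We have $\|w\|\le W$ and $|v_j-a_j/9|\le a_j\max\{W/2,1/9\}$. Hence

$$1\le2W^2+\max\{W/2,1/9\}^2,$$

which forces $W\ge2/3$.

Put $m:=\sum_{k\ge n+2}w_k$, and define a new point by

$$w':=(w_1,\dots,w_n,\ w_{n+1}+m/3,\ 0,0,\dots),\qquad W':=W-\tfrac23m,$$

$$v'_j:=v_j\quad(j\le n+1),\qquad v'_j:=a_j/9\quad(j\ge n+2).$$

We have $\sum_kw'_k=W'\ge W/3\ge2/9$, so $a_j/9\le a_jW'/2$. The constraints on $v_j$ for $j\le n+1$ involve only $w_1,\dots,w_n$, which are unchanged. Thus $(W',w',v')\in\mathcal K_1$.

The objective in (7) has not decreased, because $x_j=0$ for $j>n$ and $\delta_k\le\delta_{n+1}/3$ for $k\ge n+2$. Finally, since $W\ge w_{n+1}+m$,

$$W'^2+\|w'\|^2-W^2-\|w\|^2\le-\tfrac43Wm+\tfrac23w_{n+1}m+\tfrac59m^2\le-\tfrac79m^2 .$$

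Unless $m=0$ and $v'=v$, the new point is therefore a maximizer at distance less than $1$ from $z_0$. This is impossible, which proves (ii).

(iii) Let $(W,\gamma,v)$ be a maximizer, and replace $v_j$ by $a_j/9$ for all $j>n$. Since $W\le1$, we have

$$\min\{a_j/9,\ Wa_j/9\}=Wa_j/9\ge\min\{v_j,\ Wa_j/9\},$$

so the new point lies in $\mathcal K_2$. The objective is unchanged. If any coordinate had changed, the distance to $z_0$ would have decreased, which is impossible. □

**Theorem 6** *Let $\varepsilon=(\varepsilon_n)_{n\ge0}$ be nonnegative and nonincreasing, with $\varepsilon_0>0$.*

(i) *If $\varepsilon\in\ell^2$, there is a consistent SFPMOS in $H=\ell^2$ with*

$$p=2,\qquad\beta_1=\beta_2=1,\qquad\|T_1\|,\|T_2\|\le1,\qquad\operatorname{dist}(0,\Omega)\le60\|\varepsilon\|,\tag{8}$$

*on which every span sequence with $x_0=0$ satisfies $F(x_n)\ge\varepsilon_n$ for all $n\ge0$.*

(ii) *If $\varepsilon\notin\ell^2$, then for every consistent SFPMOS and every starting point, some span sequence satisfies $F(x_n)<\varepsilon_n$ for infinitely many $n$.*

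*Proof* Part (ii) follows from Proposition 1.

For (i), put $r_n:=30(\varepsilon_0+\dots+\varepsilon_n)/(n+1)$. This sequence is positive and nonincreasing, $(n+1)r_n$ is nondecreasing, and $r_n\ge30\varepsilon_n$. By Lemma 2, $\|x^*\|=\|r\|\le60\|\varepsilon\|$.

Let $D_i\subset H_i:=Z_i\oplus\mathbb R$ be the cone that Lemma 4 associates with $K_i$. Define

$$T_1x:=\tfrac1{\sqrt2}\big((0,-x,x),0\big),\qquad Q_1:=D_1-\tfrac1{\sqrt2}\big((0,\delta,0),0\big),$$

$$T_2x:=\tfrac1{\sqrt2}\big((0,0,-x),0\big),\qquad Q_2:=D_2-\tfrac1{\sqrt2}\big((0,r_0,0),0\big).$$

Then $\|T_i\|\le1$, and Lemma 4(ii) gives $d_i=\varphi_i/(2\sqrt2)$. By Lemma 5, $x^*\in\Omega$, so (8) holds. The same lemma gives

$$F(x)\ge\frac{r_n}{20\sqrt2}\ge\varepsilon_n\qquad(x\in E_n).\tag{9}$$

Let $x\in E_n$. Both $d_1(x)$ and $d_2(x)$ are positive. By Lemma 1(i), $\varphi_1$ and $\varphi_2$ are differentiable at $x$, and

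$$2\sqrt2\,g(x)=\nabla\varphi_1(x)+\nabla\varphi_2(x).$$

A maximizer in (7) supplies a subgradient, which must equal the gradient. Thus $\nabla\varphi_1(x)=v-w$ for a maximizer in $K_1$, and $\nabla\varphi_2(x)=-v$ for a maximizer in $K_2$. By Lemma 5, for $j\ge n+2$ the $j$th coordinates of these gradients are $a_j/9$ and $-a_j/9$. They cancel, so

$$g(E_n)\subset E_{n+1}.\tag{10}$$

By induction, every span sequence with $x_0=0$ has $x_n\in E_n$. Now (9) applies. □

For example, on one fixed problem every span sequence starting at $0$ has residual at least $1/(\sqrt{n+1}\,\log(n+2))$. On the same problem, the inertial least squares method has residual $O(1/n)$ by (4).

The next theorem removes the span restriction by the classical rotation argument [13].

**Theorem 7** *Let $H$ be infinite-dimensional, and let $\varepsilon$ be as in Theorem 6(i). For every oracle method there is a consistent SFPMOS in $H$ with $p=2$, $\beta_1=\beta_2=1$, $\|T_1\|,\|T_2\|\le1$ and $\operatorname{dist}(x_0,\Omega)\le60\|\varepsilon\|$, on which $F(x_n)\ge\varepsilon_n$ for all $n\ge0$.*

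*Proof* Let $T_i,Q_i,d_i,g$ refer to the problem of Theorem 6. We choose orthonormal vectors $u_1,u_2,\dots$ in $H$ while running the method.

Suppose that $x_0,\dots,x_n$ and $u_1,\dots,u_n$ are known. Choose a unit vector $u_{n+1}$ orthogonal to all of them, and put

$$\xi_n:=\sum_{j\le n}\langle x_n,u_j\rangle e_j\in E_n .$$

Answer the query $x_n$ with $d_1(\xi_n)$, $d_2(\xi_n)$ and $\sum_{j\le n+1}g(\xi_n)_ju_j$.

Let $U:\ell^2\to H$ be the isometry with $Ue_j=u_j$. Since $u_j\perp x_n$ for $j>n$, we have $U^*x_n=\xi_n$. By (10), the vector in our answer equals $Ug(U^*x_n)$. Hence all the answers are those of the problem with operators $T_iU^*$ and sets $Q_i$.

Since $U^*x_0=0$, the point $x_0+Ux^*$ solves this problem. The bound on the residual follows from (9). □

**Remark 1** Two output sets are the fewest possible, since for $p=1$ the method of Lemma 3 moves in the span of the directions (2). Larger $p$ is covered by adding trivial sets. The construction uses the fact that (2) normalizes arbitrarily small violations: the offsets $\delta_k$ decrease geometrically. Methods that smooth or truncate small violations use other directions and are not covered.

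### 3.2 Methods that avoid inertia

We now keep least squares, take $p=1$, and study the following scheme.

---

**Algorithm 1** The CQ iteration with an arbitrary self-adaptive rule

**Step 0.** Choose $x_0\in H$ and set $k:=0$.

**Step 1.** Compute $P_QTx_k$, and obtain $\tau_k\ge0$ from the rule.

**Step 2.** Put $x_{k+1}:=x_k-\tau_kT^*(I-P_Q)Tx_k$, increase $k$ by one, and go to Step 1.

---

For a linear equation, a step of size $\tau$ multiplies the spectral component at $\lambda$ by $1-\lambda\tau$, so a well-chosen step annihilates it. We shall use inequalities to replace this factor by $\psi(\lambda\tau)$, where

$$\psi(u):=\max\{1-u,\ u/2\}\ge\tfrac13\qquad(u\ge0).$$

As in the potential theory of Chebyshev iterations, we then average the logarithm of the factor over $\lambda$. Fix $\alpha:=0.517$.

**Lemma 8** *There are $\eta>0$ and $M\ge0$ such that the numbers $\lambda_i:=\frac12e^{-i\eta}$ satisfy*

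$$\sum_{i=0}^N\lambda_i^{-\alpha}\log\psi(\lambda_i\tau)\ge-M\qquad\text{for all }N\ge0\text{ and }\tau\ge0 .$$

*Proof* Let $J:=\int_0^\infty u^{-1-\alpha}\log\psi(u)\,du$. Integration by parts gives

$$\alpha J=-\int_0^{2/3}\frac{u^{-\alpha}}{1-u}\,du+\int_{2/3}^\infty u^{-1-\alpha}\,du=\Big(\frac23\Big)^{-\alpha}\Big(\frac1\alpha-\sum_{k\ge1}\frac{(2/3)^k}{k-\alpha}\Big).$$

The first six terms of the series are less than

$$1.3803,\quad0.2997,\quad0.1194,\quad0.0568,\quad0.0294,\quad0.0161 .$$

The remainder is at most $3(2/3)^7/(7-\alpha)<0.0271$. So the series is less than $1.929$, while $1/\alpha>1.934$. Thus $J>0$.

The function $\Phi(t):=e^{-\alpha t}\log\psi(e^t)$ is continuous and piecewise $C^1$. Both $\Phi$ and $\Phi'$ are integrable on $\mathbb R$, and $\int\Phi=J$. Every Riemann sum of $\Phi$ with mesh $\eta$ differs from $J$ by at most $\eta\int|\Phi'|$. Choose $\eta$ so that this error is at most $J/2$. Defining $\lambda_i$ by the same formula for all $i\in\mathbb Z$, we obtain

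$$\sum_{i\in\mathbb Z}\lambda_i^{-\alpha}\log\psi(\lambda_i\tau)\ge\frac J{2\eta}\,\tau^\alpha .\tag{11}$$

Since $\psi(\lambda\tau)\le(1+\lambda)(1+\tau)$, the terms with $i<0$ add up to at most $M_1(1+\log(1+\tau))$, where $M_1$ is a constant.

If $\lambda_N\tau\ge2$, then all terms with $0\le i\le N$ are nonnegative. Otherwise, all terms with $i>N$ are nonpositive. In that case (11) gives

$$\sum_{i=0}^N\lambda_i^{-\alpha}\log\psi(\lambda_i\tau)\ge\frac J{2\eta}\,\tau^\alpha-M_1\big(1+\log(1+\tau)\big).$$

The right-hand side is bounded below on $[0,\infty)$. □

Let $H=H_1$ have an orthonormal basis $(e_{i,m})_{i,m\ge0}$. Define

$$b_{i,m}:=\frac{e_{i,m}-e_{i,m+1}}{\sqrt2},\qquad(Tx)_{i,m}:=\sqrt{\lambda_i}\,\langle b_{i,m},x\rangle,\qquad x_0:=\sum_{i\ge0}\frac{e_{i,0}}{i+1}.\tag{12}$$

Then $\|T\|\le1$ and $\|x_0\|<2$. Given thresholds $c_{i,m}\in[0,+\infty]$, put

$$Q:=\{y:\ y_{i,m}\le\sqrt{\lambda_i}\,c_{i,m}\text{ for all }i,m\}.\tag{13}$$

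This set is closed and convex, and it contains $0$.

**Lemma 9** *For every self-adaptive rule there are thresholds for which Algorithm 1 satisfies*

$$\operatorname{dist}(Tx_n,Q)\ge\frac{\sqrt{\lambda_i}}{\sqrt2\,(i+1)}\prod_{k<n}\psi(\lambda_i\tau_k)\qquad\text{for all }i,n\ge0 .$$

*Proof* Write

$$z^k_{i,m}:=\langle b_{i,m},x_k\rangle,\qquad s^k_{i,m}:=\max\{z^k_{i,m}-c_{i,m},0\},\qquad s^k_{i,-1}:=0 .$$

The coordinates of $(I-P_Q)Tx_k$ are $\sqrt{\lambda_i}\,s^k_{i,m}$. The vectors $b_{i,m}$ have norm one, $\langle b_{i,m},b_{i,m+1}\rangle=-\frac12$, and all other pairs are orthogonal. Hence Step 2 reads

$$z^{k+1}_{i,m}=z^k_{i,m}-u\,s^k_{i,m}+\frac u2\big(s^k_{i,m-1}+s^k_{i,m+1}\big),\qquad u:=\lambda_i\tau_k .\tag{14}$$

We fix the thresholds while running the algorithm. At time $k$, the thresholds $c_{i,0},\dots,c_{i,m_i(k)}$ have been fixed, and the others are provisionally $+\infty$. Initially $m_i(0)=0$ and $c_{i,0}=0$. For each $i$, with $m=m_i(k)$, we maintain two properties:

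(P1) $s^k_{i,m}\ge\dfrac1{\sqrt2\,(i+1)}\prod_{l<k}\psi(\lambda_i\tau_l)$;

(P2) for all $l\le k$, we have $0\le z^l_{i,m+1}\le z^k_{i,m+1}$, and $z^l_{i,m'}=0$ for $m'\ge m+2$.

Both hold for $k=0$. Suppose that they hold at time $k$. Give the rule the projections onto the provisional set, obtain $\tau_k$, and perform Step 2. Since $s^k_{i,m'}=0$ for $m'>m$, equation (14) gives

$$z^{k+1}_{i,m+1}=z^k_{i,m+1}+\frac u2\,s^k_{i,m},\qquad z^{k+1}_{i,m'}=0\quad(m'\ge m+2).\tag{15}$$

For each $i$, we distinguish two cases.

*Case 1: $u\le2/3$.* Put $m_i(k+1):=m$. By (P1), $s^k_{i,m}=z^k_{i,m}-c_{i,m}>0$. Dropping the last, nonnegative term in (14), we get

$$s^{k+1}_{i,m}\ge(1-u)s^k_{i,m}=\psi(u)s^k_{i,m}.$$

This preserves (P1), and (15) preserves (P2).

*Case 2: $u>2/3$.* Put $m_i(k+1):=m+1$ and fix $c_{i,m+1}:=z^k_{i,m+1}\ge0$. By (P2), the new inequality is satisfied at $x_0,\dots,x_k$. It therefore changes none of the projections already used. By (15),

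$$s^{k+1}_{i,m+1}=\frac u2\,s^k_{i,m}=\psi(u)s^k_{i,m}.$$

This gives (P1). Property (P2) holds because $z^l_{i,m'}=0$ for all $m'\ge m+2$ and $l\le k+1$.

Thresholds that are never fixed remain $+\infty$. No later choice changes an earlier projection. Hence the constructed sequence is exactly the one that the rule generates for the final set $Q$. Since $\operatorname{dist}(Tx_n,Q)\ge\sqrt{\lambda_i}\,s^n_{i,m_i(n)}$, the claim follows from (P1). □

**Theorem 10** *Let $T$ and $x_0$ be given by (12), so that $\|T\|\le1$ and $\|x_0\|<2$. There is an absolute constant $c>0$ with the following property. For every self-adaptive rule there is a closed convex set $Q$, with $0\in Q$, for which Algorithm 1 satisfies*

$$\operatorname{dist}(Tx_n,Q)\ge c\,n^{-0.97}\qquad\text{for all }n\ge1 .$$

*Proof* Take $Q$ from Lemma 9 and fix $n\ge1$. Let $N\ge0$ be the least index with $\lambda_N^{-\alpha}\ge n$. Then

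$$\lambda_N\ge\tfrac12e^{-\eta}n^{-1/\alpha},\qquad N\le1+\frac{\log n}{\alpha\eta}.$$

Applying Lemma 8 to $\tau_0,\dots,\tau_{n-1}$ and adding, we get

$$\sum_{i=0}^N\lambda_i^{-\alpha}\log\prod_{k<n}\psi(\lambda_i\tau_k)\ge-Mn .$$

The weights $\lambda_i^{-\alpha}$ have sum at least $n$. Hence $\prod_{k<n}\psi(\lambda_i\tau_k)\ge e^{-M}$ for some $i\le N$. For this $i$, Lemma 9 yields

$$\operatorname{dist}(Tx_n,Q)\ge\frac{e^{-M}\sqrt{\lambda_N}}{\sqrt2\,(N+1)}\ge\frac{c'\,n^{-1/(2\alpha)}}{1+\log n},$$

with an absolute constant $c'>0$. Since $1/(2\alpha)<0.968$, the theorem follows. □

**Corollary 11** *Consider gradient descent $x_{k+1}=x_k-\tau_k\nabla f(x_k)$ in a separable infinite-dimensional Hilbert space, started at the point $x_0$ of (12). Suppose that $\tau_k\ge0$ is computed deterministically from the iterates up to $x_k$ and the values and gradients of $f$ at these iterates. Then there is a convex function $f$ with $1$-Lipschitz gradient and $\min f=f(0)=0$ such that*

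$$f(x_n)\ge\tfrac12c^2\,n^{-1.94}\qquad\text{for all }n\ge1 .$$

*Proof* For $f=\frac12\operatorname{dist}(T\,\cdot\,,Q)^2$, such a procedure is a self-adaptive rule. Apply Theorem 10. □

**Remark 2** Theorem 10 covers the step sizes of Polyak [16], López et al. [9] and Malitsky and Mishchenko [11], with any deterministic choice of relaxation parameters. It does not cover randomized rules, line searches that inspect trial points, or anchoring terms. For schedules fixed in advance, we claim no improvement on the work following [10].

## 4 Numerical example

We compare the bounds of Sect. 3.1 with (4). The figures are evaluations of proved estimates, not results of a simulation.

**Example 1** Consider problems with $p=2$, $\beta_1=\beta_2=1$, $\|T_j\|\le1$ and $\operatorname{dist}(x_0,\Omega)\le1$. Fix $N$, and apply Theorem 6 with $\varepsilon_n=1/(60\sqrt{N+1})$ for $n\le N$ and $\varepsilon_n=0$ afterwards. Together with Proposition 1, this gives

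$$\frac1{60\sqrt{N+1}}\le\sup_{\text{problems}}\ \inf_{\text{span sequences}}\ \min_{n\le N}F(x_n)\le\frac2{\sqrt{N+1}} .$$

By (4), the inertial least squares method has $F(x_N)\le4/(N+1)$. Table 1 shows the resulting numbers of steps.

**Table 1** Worst-case number of steps needed to reach a given residual

| Residual | Any span sequence needs at least | Polyak steps need at most | Inertial least squares needs at most |
|---|---|---|---|
| $10^{-5}$ | $2.7\times10^{6}$ | $4\times10^{10}$ | $4\times10^{5}$ |
| $10^{-6}$ | $2.7\times10^{8}$ | $4\times10^{12}$ | $4\times10^{6}$ |
| $10^{-8}$ | $2.7\times10^{12}$ | $4\times10^{16}$ | $4\times10^{8}$ |

## 5 Conclusion

For general closed convex output sets and exact projections, we determined the worst-case cost of the Fermat–Torricelli direction. With two output sets it needs order $\varepsilon^{-2}$ steps to reach residual $\varepsilon$, whatever inertia is used, while inertial least squares needs order $\varepsilon^{-1}$. We also proved that deterministic self-adaptive step sizes cannot replace inertia in the plain CQ iteration.

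The first bound is sharp. We have not determined the sharp exponent in the second, which lies between $0.635$ and $0.97$. We also leave open what happens for randomized step-size rules, and for strongly convex output sets with a fixed modulus.

## References

1. Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. Math. Program. (2025)
2. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
3. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
4. Byrne, C.: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441–453 (2002)
5. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
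6. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
7. Gebregiorgis, S., Kumam, P., Sitthithakerngkiet, K.: Relaxed inertial self-adaptive algorithm for the split feasibility problem with multiple output sets and fixed-point problem in the class of demicontractive mappings. Fixed Point Theory Algorithms Sci. Eng. **2024**, 15 (2024)
8. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd edn. Cambridge University Press, Cambridge (1952)
9. López, G., Martín-Márquez, V., Wang, F., Xu, H.-K.: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
10. Ma, J., Chen, Y.: A lower bound for stepsize-based acceleration of gradient descent. Preprint (2026). Cited from memory, for context only
11. Malitsky, Y., Mishchenko, K.: Adaptive gradient descent without descent. In: Proceedings of the 37th International Conference on Machine Learning (2020)
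12. Mordukhovich, B., Nam, N.M.: Applications of variational analysis to a generalized Fermat–Torricelli problem. arXiv:1009.1594 (2010)
13. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
14. Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Sov. Math. Dokl. **27**, 372–376 (1983)
15. Nesterov, Y.: Lectures on Convex Optimization, 2nd edn. Springer, Cham (2018)
16. Polyak, B.T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**(3), 14–29 (1969)
17. Reich, S., Truong, M.T., Mai, T.N.H.: The split feasibility problem with multiple output sets in Hilbert spaces. Optim. Lett. **14**, 2335–2353 (2020)
18. Reich, S., Tuyen, T.M.: The generalized Fermat–Torricelli problem in Hilbert spaces. J. Optim. Theory Appl. **196**, 78–97 (2023)
19. Reich, S., Tuyen, T.M.: Two new self-adaptive algorithms for solving the split feasibility problem in Hilbert space. Numer. Algorithms (2023)
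20. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
21. Young, D.: On Richardson's method for solving linear systems with positive definite matrices. J. Math. Phys. **32**, 243–255 (1953)
22. Stepsize-based acceleration of gradient descent with unknown smoothness constants. arXiv:2612.49304
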